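# Universally Stable Cache Networks: Tight Ratios for Surrogate Costs and Guarantees for Exact Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the joint choice of content placements and service rates in cache networks of counting (M/M/1c) queues, where responses of the same type merge. For non-decreasing convex queue costs, Li and Ioannidis approximate the maximum caching gain within $1-1/\mathrm e$, after replacing the network by one of two surrogate models. We raise this ratio to $1-1/(\mathrm es)-\delta$ for any $\delta>0$, where $s\ge1$ is the least ratio of a link's capacity to the sum of its minimum service rates. We prove matching NP-hardness for every fixed rational $s$. We then remove the surrogates. For the exact steady-state objective, we attain ratio $3/5$ when costs are polynomials with non-negative coefficients, and $3/10$ for non-decreasing convex costs given by a finite table followed by a polynomial. For the latter class, every constant ratio above $1/\sqrt5$ is NP-hard. Our algorithms run in polynomial time, and their guarantees hold in expectation.**

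***Index Terms*—cache networks, counting queues, submodularity, hardness of approximation**

## I. Introduction

In a cache network, a request travels towards a server and is answered by the first node that stores the requested item. Such networks model information-centric and content delivery architectures, and several works compute placements for them with provable guarantees [1]–[3].

Li and Ioannidis [4] introduced networks of *counting queues*, in which collocated responses of the same type merge into one packet. These networks are stable under any demand. Their main result [4, Thm. 4] is a $1-1/\mathrm e$ approximation for maximizing the caching gain over placements and service rates jointly.

That guarantee has two limitations. First, the gain is measured from a network whose queues all run at a minimum rate $\epsilon$. If every link can afford $s$ times these rates, then splitting capacities evenly and caching nothing already attains ratio $1-1/s$. For $s\ge\mathrm e$, the guarantee therefore says nothing about caching. Second, it concerns two surrogate models rather than the counting queue network itself. As we show, an optimal surrogate solution can earn an arbitrarily small fraction of the true optimum.

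We address both limitations, for non-decreasing convex costs throughout:

- For the problem of [4], we attain ratio $1-1/(\mathrm es)-\delta$ (Thm. 3). Up to an arbitrarily small error, we recover a $1-1/\mathrm e$ fraction of the improvement over the *best* cacheless design.
- We express the exact law of each counter through a sum of independent Laplace variables (Thm. 1).
- For the exact objective, we attain ratio $3/5$ for polynomial costs with non-negative coefficients, and $3/10$ for costs given by a finite table followed by a polynomial (Thm. 4). To our knowledge, these are the first constant-factor guarantees for this objective.
- We show that exceeding $1-1/(\mathrm es)$ by a constant is NP-hard for every fixed rational $s\ge1$. So is exceeding $1/\sqrt5$ for the exact objective under the second class of costs (Thm. 5).

Technically, the first result rests on the fact that the surrogate gain remains submodular after the rates are optimized out. The exact gain is harder to handle, as it is not diminishing returns (DR) submodular. We prove an approximate DR inequality for polynomial costs, and otherwise round a concave relaxation.

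Sec. II discusses earlier work and Sec. III gives the model. Sec. IV presents our algorithms and lower bounds, and Sec. V concludes. Proofs are in the appendix.

## II. Related Work

Shanmugam et al. [1] and Ioannidis and Yeh [2] obtain ratio $1-1/\mathrm e$ for linear costs, and Mahdian et al. [3] do so for Kelly networks. Our starting point is [4] and its journal version [5], which attain this ratio for surrogates of counting queues. Later work combines caching with admission control [6] or capacitated routing [7], under different objectives.

A tandem of counting queues is the asymmetric simple inclusion process of Reuveni, Eliazar, and Yechiali [8]. Reuveni et al. [9] give closed-form marginals for equal rates and efficiently computable expressions for unequal ones. They also solve a diffusion limit by the method of images. Thus, computing the marginals is not new. Thm. 1 uses an exact reflection identity to put them in a form that reveals their dependence on the rates.

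We use continuous greedy [10], its Frank-Wolfe form [11], and the idea of weak DR-submodularity [12]. Thm. 2 builds on a phenomenon shown for waterfilling by Thekumparampil et al. [13]: an optimal allocation value is submodular in the set of participants. Our rounding is in the spirit of contention resolution [14]. It uses the convex envelope of a ratio [15] and a classical convexity criterion for quasi-arithmetic means [16].

Our reductions use Feige's partition systems [17]. The case $s=1$ of Thm. 5(a) is essentially the hardness of allocation with coverage utilities, due to Khot et al. [18]. Poisson moments arise as hardness thresholds in [19], [20], as they do in Thm. 5(b).

## III. Problem Formulation

### A. System Model

We use the model of [4], on a symmetric directed graph $G(V,E)$. All numerical inputs are rational.

*1) Caches:* Node $v$ stores at most $c_v$ items of a catalog $\mathcal C$. The feasible placements are
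$$\mathcal D=\Big\{x\in\{0,1\}^{V\times\mathcal C}:\sum_i x_{vi}\le c_v\ \ \forall v\Big\}.$$

*2) Requests and Responses:* Requests of each type $r\in\mathcal R$ form an independent Poisson process of rate $\lambda^r>0$. They ask for item $i^r$ along a simple path $p^r_1,\dots,p^r_{m_r+1}$ ending at a designated server. Requests travel instantaneously.

Let $h_r(x)$ be the number of edges traversed before reaching the server or a cache storing $i^r$. *Queue $j$* of type $r$ lies on edge $(p^r_{j+1},p^r_j)$. A response visits the *active* queues $h_r(x),\dots,1$ in this order.

*3) Queues and Costs:* Let $\mathcal R_e$ be the set of types with a queue on edge $e$. Given capacities $\mu_e$ and a minimum rate $\epsilon>0$, the feasible rates are
$$\mathcal D_\mu=\Big\{\mu:\mu_e^r\ge\epsilon,\ \sum_{r\in\mathcal R_e}\mu_e^r\le\mu_e\ \ \forall e\Big\}.$$
We ignore edges with $\mathcal R_e=\emptyset$. The *spare capacity* and the *slack* are
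$$B_e=\mu_e-\epsilon|\mathcal R_e|\ge0,\qquad s=\min_e\frac{\mu_e}{\epsilon|\mathcal R_e|}\ge1 .$$
The even split $\mu^{\rm eq}$ gives rate $\mu_e/|\mathcal R_e|$ to each queue on $e$. A queue of size $n$ costs $c_e^r(n)$, and we assume the following throughout.

**Assumption 1.** *Each $c_e^r:\mathbb N\to\mathbb R_+$ is non-decreasing and convex.*

Additive constants cancel in the gain, so we take $c_e^r(0)=0$. A cost is *explicit* if it is given by a table of initial values and the coefficient list of a polynomial giving all later values. A *moment cost* is an explicit cost that is a non-negative combination of falling factorials $n(n-1)\cdots(n-k+1)$. Every polynomial with non-negative coefficients is a moment cost.

### B. Counting Queues

A counting queue holds at most one packet and serves it in exponential time. An arriving packet merges with the one present, and their counters add. Counters start at one. The queue size is the counter in service, or zero if the queue is empty.

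Fix a type with arrival rate $\lambda$ and $h$ active queues. Let $\mu_l$, $\rho_l=\lambda/\mu_l$, and $n_l$ denote the rate, load, and steady-state size of its queue $l$.

**Theorem 1.** *For $j\le h$, let $X=\sum_{l=j}^h\rho_lL_l$, where the $L_l$ are independent with density $\mathrm e^{-|z|}/2$. Then*
$$\mathbf P(n_j>n)=\rho_j\,\mathbb E\big[\mathrm e^{-|X|}|X|^n/n!\big].$$
*Consequently, for a cost $c$ and $\gamma(z)=\sum_{n\ge0}(c(n+1)-c(n))\mathrm e^{-z}z^n/n!$,*
$$\mathbb E[c(n_j)]=\rho_j\,\mathbb E[\gamma(|X|)].\tag{1}$$

Let $\xi_l$ be independent unit-mean exponential variables, and put $T_{jh}=\sum_{l=j}^h\xi_l\rho_l^2$. For fixed $\xi$, the function $T_{jh}^{-1/2}$ is a multiple of a weighted power mean of the rates, with exponent $-2$. It is therefore concave and non-decreasing in the rates.

**Lemma 1.** *For an explicit cost, let $\psi(\nu)=\mathbb E[\gamma(\sqrt2|Z|/\nu)]$, where $Z$ is standard normal. Then*
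$$\mathbb E[c(n_j)]=\rho_j\,\mathbb E\big[\psi(T_{jh}^{-1/2})\big].\tag{2}$$
*The function $\psi$ is non-negative, convex, and either constant or strictly decreasing. At rational rates, (2) and its partial derivatives are rational and computable in polynomial time.*

Appendix A proves both statements.

### C. Cache Cost Minimization

We consider two objectives $C(x,\mu)$. The *exact cost* is the sum of (2) over all active queues. A *surrogate cost* is the sum of $C_e^r(\lambda^r/\mu_e^r)$ over all active queues. Here each $C_e^r$ is non-decreasing and convex, vanishes at zero, and is given by a value oracle. This is Problem (11) of [4], and it includes both the M/M/∞ model and the M/M/1c model with Poisson arrivals at every queue [4, Lem. 3]. Both objectives are non-increasing in $x$ and $\mu$.

Their minimizers can differ sharply. Let two types request different items over edge-disjoint two-edge paths, whose common middle node is the only cache and holds one item. Set all arrival rates, edge capacities, and $\epsilon$ to one. The first type pays only $n^2$ at queue 1. The second pays only $\eta n$ at queue 2, where $0<\eta<1$.

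Every surrogate optimum caches the second item, since caching the first does not change the load of its queue 1. By (1), however, caching the first lowers its exact cost from $1+2\mathbb E|L_1+L_2|=4$ to $1+2\mathbb E|L_1|=3$. The surrogate optimum thus earns only an $\eta$ fraction of the best saving.

## IV. Main Results

### A. Cache Gain Maximization

For either objective, MaxGain is the problem of maximizing
$$F(x,\mu)=C(\mathbf 0,\boldsymbol\epsilon)-C(x,\mu)\quad\text{over }\mathcal D\times\mathcal D_\mu ,$$
where $\boldsymbol\epsilon$ is the vector of minimum rates. Let $(x^*,\mu^*)$ be optimal, with value $F^*$. Let $F^0=\max_\mu F(\mathbf 0,\mu)$ be the best gain without caching.

### B. Surrogate Costs

Fix $\delta\in(0,1/\mathrm e)$ and put $N_e=|\mathcal R_e|\lceil1/\delta\rceil$. Let $\tilde F(x)$ be the maximum of $F(x,\mu)$ over feasible rates of the form $\mu_e^r=\epsilon+k_e^rB_e/N_e$, with $k_e^r\in\mathbb N$.

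**Theorem 2.** *For surrogate costs, $\tilde F$ is non-decreasing and submodular. Its value and maximizing rates are computable in time polynomial in the input size and $\log(1/\delta)$.*

Our algorithm runs continuous greedy with rounding [10] on $\tilde F-\tilde F(\mathbf 0)$. It then selects the best grid rates for the resulting placement.

**Theorem 3.** *For surrogate costs, this algorithm runs in time polynomial in the input size and $\log(1/\delta)$. Its output is feasible and satisfies*
$$\mathbb E[F(x,\mu)]\ge\Big(1-\frac1{\mathrm e}\Big)F^*+\Big(\frac1{\mathrm e}-\delta\Big)F^0\ge\Big(1-\frac1{\mathrm es}-\delta\Big)F^*.\tag{3}$$

Both proofs are in Appendix B. The term $(1-1/\mathrm e)F^*$ alone is the guarantee of [4, Thm. 4]. For small $\delta$, the ratio rises from about $0.632$ to $0.816$ at $s=2$, and to $0.963$ at $s=10$. In terms of costs, (3) reads
$$\mathbb E[C(x,\mu)]\le(1-1/\mathrm e)\,C(x^*,\mu^*)+(1/\mathrm e)\min_{\mu'}C(\mathbf 0,\mu')+\delta F^0 .$$
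The corresponding bound of [4] has $C(\mathbf 0,\boldsymbol\epsilon)$ in place of the minimum, and this diverges as $\epsilon\to0$ for non-zero costs.

### C. Exact Costs

The exact gain is not DR-submodular. With three active queues and cost $n^2$ at the first, (2) equals $\rho_1+a\rho_1\mathbb E\sqrt{T_{13}}$ for a constant $a>0$. Strict concavity of the square root gives $\partial^2F/\partial\mu_2\partial\mu_3>0$. Constant ratios are nevertheless attainable.

**Theorem 4.** *For the exact cost, there are randomized polynomial-time algorithms whose outputs are feasible and satisfy:*

*(a) $\mathbb E[F(x,\mu)]\ge\frac35F^*$, if all costs are moment costs;*

*(b) $\mathbb E[F(x,\mu)]\ge\frac3{10}F^*$, if all costs are explicit.*

Part (a), proved in Appendix C, applies Frank-Wolfe to the exact objective. The following inequality replaces DR-submodularity.

**Lemma 2.** *For moment costs, binary $x\le x'$, positive rates $\mu$, and $b\ge0$, the exact cost satisfies*
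$$C(x,\mu)-C(x',\mu+b)\le\tfrac{12}{11}\big[C(x,\mu)-C(x',\mu)\big]-\langle\nabla_\mu C(x,\mu),b\rangle .$$

Part (b), proved in Appendix D, has two steps.

**Step 1: Concave relaxation.** We replace each type's gain by an upper bound that is concave in the rates and within a factor $9/8$. Each type then fractionally selects a cache, together with the rates it would use with that cache.

**Step 2: Rounding.** We sample the cache contents and scale down the requested rates on each overloaded edge. The loss depends only on second moments of the overloads, so it does not grow with the path length.

### D. Hardness

**Theorem 5.** *Fix $\delta>0$. It is NP-hard to approximate MaxGain within:*

*(a) $1-1/(\mathrm es)+\delta$ on instances of any fixed rational slack $s\ge1$, even if every cost is $0$ or $n$, in which case the exact cost and both models of [4] coincide;*

*(b) $1/\sqrt5+\delta$ for the exact cost, even if every cost is $0$ or $\max\{n-1,0\}$.*

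The proof is in Appendix E. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Thm. 3 is therefore tight, and the ratio $1-1/\mathrm e$ does not extend to the exact network under Assumption 1.

## V. Conclusion

We determined the approximation threshold of the problem of [4] at every rational slack, and gave constant ratios for the network that its surrogates describe. The latter ratios are not shown to be tight. For the exact objective, the threshold lies in $[3/5,\,1-1/\mathrm e]$ for moment costs and in $[3/10,\,1/\sqrt5]$ for explicit costs. Closing these gaps and evaluating the algorithms experimentally remain open.

## Appendix

### A. Proofs of Theorem 1 and Lemma 1

Rescale time so that $\lambda=1$. Give queue $l$ an independent two-sided Poisson clock of rate $1/\rho_l$, each tick of which moves its whole content downstream. By memorylessness, this is the same process.

Let $\tau_l(t)$ be the last tick at or before $t$. The responses leaving queue $l$ during $(a,b]$ are those that entered it during $(\tau_l(a),\tau_l(b)]$. Put $I_j=(\tau_j(0),0]$, and obtain $I_l$ by applying $\tau_l$ to the endpoints of $I_{l-1}$. A system started empty sufficiently far in the past holds in queue $j$, at time zero, exactly the exogenous arrivals in $I_h$. Thus, with $W_l=|I_l|$, the variable $n_j$ is conditionally Poisson with mean $W_h$.

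The interval $I_{l-1}$ is independent of clock $l$. Let $w$ be its length, and let $t$ be the distance back from its right endpoint to a tick. If $t\ge w$, then $W_l=0$. Otherwise $W_l=w-t+t'$, where $t'$ is an independent exponential distance back from the left endpoint. With $k_l(z)=\mathrm e^{-|z|/\rho_l}/(2\rho_l)$, the conditional density of $W_l$ at $z>0$ is
$$\int_{(w-z)_+}^{w}\rho_l^{-2}\,\mathrm e^{-(z-w+2t)/\rho_l}\,dt=k_l(z-w)-k_l(z+w).$$

Let $f_l$ be the odd extension of the density of $W_l$ on $(0,\infty)$. The identity above says that $f_l=f_{l-1}*k_l$. Since $f_j=-2\rho_jk_j'$, we get $f_h=-2\rho_jf_X'$, where $f_X=k_j*\dots*k_h$ is the density of $X$. Hence $\mathbf P(W_h>z)=2\rho_jf_X(z)$, and
$$\mathbf P(n_j>n)=\int_0^\infty\mathbf P(W_h>z)\frac{\mathrm e^{-z}z^n}{n!}\,dz=\rho_j\,\mathbb E\Big[\frac{\mathrm e^{-|X|}|X|^n}{n!}\Big].$$
Summing against $c(n+1)-c(n)$ gives (1). □

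For Lemma 1, characteristic functions show that $X$ has the law of $\sqrt{2T_{jh}}\,Z$, with $Z$ independent of $T_{jh}$. This gives (2). The derivative $\gamma'$ is a Poisson average of second differences of $c$, so it is identically zero or positive on $(0,\infty)$. Moreover,
$$\psi(\nu)=\gamma(0)+\int_0^\infty\gamma'(z)\,\mathbf P(\sqrt2|Z|>z\nu)\,dz .$$
The tail of $|Z|$ is convex and strictly decreasing, which gives the properties of $\psi$.

Finally, expand $\mathbb E[\mathrm e^{\theta X}]=\prod_l(1-\rho_l^2\theta^2)^{-1}$ in partial fractions. In polynomial time, this writes $f_X$ on $(0,\infty)$ as a rational combination of functions $z^a\mathrm e^{-z/\rho_l}$, $a\in\mathbb N$. The same applies to its derivative in any load. For explicit costs, $\gamma(z)=P_1(z)+\mathrm e^{-z}P_2(z)$ with rational polynomials $P_1,P_2$. Termwise integration completes the proof. □

### B. Proofs of Theorems 2 and 3

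Fix an edge $e$. For $r\in\mathcal R_e$, put
$$a_r=C_e^r(\lambda^r/\epsilon),\qquad u_r(b)=a_r-C_e^r\big(\lambda^r/(\epsilon+b)\big).$$
The function $u_r$ is concave and non-decreasing, with $u_r(0)=0$ and $u_r\le a_r$. Its $N_e$ increments along the grid are therefore non-negative and non-increasing. Let $n_r(t)$ count those exceeding $t$.

If $A\subseteq\mathcal R_e$ is the set of active types, the best allocation of spare capacity selects the $N_e$ largest of their increments. Its value is
$$U(A)=\int_0^\infty\min\Big\{N_e,\sum_{r\in A}n_r(t)\Big\}\,dt .$$
The integrand is submodular in $A$, hence so is $U$.

When $H$ is the set of inactive types, the edge contributes
$$f_e(H)=\sum_{r\in H}a_r+U(\mathcal R_e\setminus H)$$
to $\tilde F$. Complementation preserves submodularity, so $f_e$ is submodular. It is non-decreasing because $U(A)\le U(A\setminus\{r\})+a_r$.

Each pair $(v,i)$ deactivates a fixed subset of $\mathcal R_e$, and $H$ is the union of these subsets over pairs with $x_{vi}=1$. A non-decreasing submodular function of such a union is non-decreasing and submodular in $x$. Summing over edges proves this for $\tilde F$.

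Computing $U(A)$ means distributing $N_e$ units among $|A|$ concave functions. This takes time polynomial in $|A|$ and $\log N_e$ [21], which proves Thm. 2. □

Calinescu et al. [10] give a randomized polynomial-time $(1-1/\mathrm e)$-approximation, in expectation, for maximizing a normalized monotone submodular function over a matroid, given a value oracle. Since $\mathcal D$ is a partition matroid,
$$\mathbb E[\tilde F(x)]\ge(1-1/\mathrm e)\tilde F(x^*)+\tilde F(\mathbf 0)/\mathrm e .\tag{4}$$

Given feasible rates $\mu=\boldsymbol\epsilon+b$, round $(1-\delta)b$ up to the grid. This uses spare capacity at most $(1-\delta)B_e+|\mathcal R_e|B_e/N_e\le B_e$. By concavity, each $u_r$ loses at most a $\delta$ fraction. Under any placement, the total loss is thus at most $\delta F(\mathbf 0,\mu)\le\delta F^0$. Hence $\tilde F(x^*)\ge F^*-\delta F^0$ and $\tilde F(\mathbf 0)\ge F^0-\delta F^0$. Substituting in (4) gives the first inequality of (3).

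Convexity gives $C_e^r(\rho/s)\le C_e^r(\rho)/s$. Therefore
$$F^0\ge F(\mathbf 0,\mu^{\rm eq})\ge(1-1/s)\,C(\mathbf 0,\boldsymbol\epsilon)\ge(1-1/s)F^*,$$
which gives the second. □

### C. Proofs of Lemma 2 and Theorem 4(a)

The $k$-th falling factorial has $\gamma(z)=kz^{k-1}$. By (2), the cost of each type is a non-negative mixture of functions
$$\phi(h,\mu)=\mathbf 1[h\ge j]\,\rho_jT_{jh}^{\,q},\qquad q=\tfrac{k-1}2\in\{0,\tfrac12,1,\dots\},$$
with $\xi$ fixed. It suffices to prove Lemma 2 for each $\phi$, where $h'\le h$ correspond to $x',x$.

The case $h'<j$ is immediate. Otherwise, let $\theta=T_{jh'}/T_{jh}$ and $t_l=b_l/\mu_l$. Let $t$ be the average of $t_j,\dots,t_{h'}$ with weights proportional to $\xi_l\rho_l^2$. Jensen's inequality and differentiation give
$$\frac{\phi(h',\mu+b)}{\phi(h,\mu)}\ge\frac{\theta^q(1+t)^{-2q}}{1+t_j}\ge\theta^q(1+t)^{-2q}-t_j,\qquad
\frac{-\langle\nabla\phi(h,\mu),b\rangle}{\phi(h,\mu)}\ge t_j+2q\theta t .$$
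It remains to show that
$$\theta^q\big(1-(1+t)^{-2q}\big)-2q\theta t\le\tfrac1{11}(1-\theta^q).$$
For $q=0$, both sides vanish. For $q\ge1$, the left side is at most $2qt(\theta^q-\theta)\le0$. For $q=1/2$, put $\theta=u^4$. By the AM-GM inequality, the left side satisfies
$$u^2\Big[1+u^2-\frac1{1+t}-u^2(1+t)\Big]\le u^2(1-u)^2=\frac{u^2(1-u)}{1+u}\,(1-u^2).$$
On $[0,1]$, the last fraction is largest at $u=(\sqrt5-1)/2$, where it equals $(5\sqrt5-11)/2<1/11$. □

*Algorithm.* Let $G(y,\mu)=\mathbb E[F(x,\mu)]$, where the $x_{vi}$ are independent Bernoulli variables with means $y_{vi}$. Each $h_r(x)$ takes at most $|V|$ values, so Lemma 1 lets us compute $\nabla G$ exactly. With $d$ the largest degree of a cost, set
$$\delta=10^{-4},\qquad K=|\mathcal R|(|V|+d+2)/\delta^2,\qquad\eta=(1-\delta)/K .$$
Start at $z_0=(\mathbf 0,\boldsymbol\epsilon+\delta(\mu^{\rm eq}-\boldsymbol\epsilon))$. For $0\le k<K$, choose an extreme point $v_k=(x^k,b^k)$ of $\mathcal D\times(\mathcal D_\mu-\boldsymbol\epsilon)$ maximizing $\langle\nabla G(z_k),v_k\rangle$, and set $z_{k+1}=z_k+\eta v_k$. Output the rates of $z_K$. Each node independently picks a uniform $k$ and stores its items under $x^k$. The output is feasible.

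*Progress.* Draw $x$ with marginals $y$, and apply Lemma 2 with $x'=x\vee x^*$ and $b=\mu^*-\boldsymbol\epsilon$. Monotonicity gives $F(x',\mu+b)\ge F^*$. Each type's cost depends only on its first hit, so $C(x,\mu)-C(x',\mu)$ is at most the sum of the savings from adding the pairs of $x^*$ singly. The expected saving from $(v,i)$ is $(1-y_{vi})\,\partial G/\partial y_{vi}$. As $\nabla G\ge0$, we obtain
$$\langle\nabla G(z_k),v_k\rangle\ge\tfrac{11}{12}\big(F^*-G(z_k)\big).\tag{5}$$

*Step size.* Throughout, $1-y_{vi}\ge\delta$ and $\mu_e^r\ge\delta B_e/|\mathcal R|$. Within one step, every load and every $1-y_{vi}$ therefore retains at least a fraction $1-\eta|\mathcal R|/\delta$ of its value.

Each partial derivative of $G$ is a non-negative mixture of products of at most $|V|$ factors $y_{vi}$ or $1-y_{vi}$ with one of
$$\rho_jT^q,\qquad\rho_j^2T^q,\qquad q\rho_j\rho_l^2T^{q-1},\qquad q\rho_j\rho_l^3T^{q-1}.$$
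Here $T$ is a fixed non-negative combination of squared loads. For derivatives in $y$, this follows from $(T+D)^q-T^q=qD\int_0^1(T+uD)^{q-1}du$.

Loads only decrease, so factors $T^{-1/2}$ only increase. Each partial derivative thus retains a fraction at least $(1-\eta|\mathcal R|/\delta)^{|V|+d+2}\ge1-\delta$ within a step. Integrating along the step and using (5),
$$G(z_{k+1})-G(z_k)\ge\tfrac{11}{12}(1-\delta)\eta\,\big(F^*-G(z_k)\big).$$
Since $G(z_0)\ge0$ and $\frac{11}{12}(1-\delta)^2>0.9164>\ln\frac52$, it follows that $G(z_K)\ge\frac35F^*$.

Finally, each type depends on a single item at distinct nodes, and nodes round independently. Writing $z_K=(y,\mu)$, the expected gain is $G(y/(1-\delta),\mu)\ge G(z_K)$. □

### D. Proof of Theorem 4(b)

Rescale time so that $\epsilon=1$. Fix a type $r$ with $m$ queues, and write its rates as $1+b$. Let $\Psi_j(h,b)$ be the expectation on the right of (2) for $h\ge j$, and zero for $h<j$. The baseline cost of queue $j$ is $w_j=\lambda\Psi_j(m,0)$. Queues with $w_j=0$ never incur cost, and we omit their terms below.

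With $Y_j=\Psi_j(h,b)/\Psi_j(m,0)\in[0,1]$, the type's gain and its relaxation are
$$g_r(h,b)=\sum_jw_j\Big(1-\frac{Y_j}{1+b_j}\Big),\qquad
\hat g_r(h,b)=\sum_jw_j\Big(1-\frac{Y_j^2}{Y_j+b_j}\Big),$$
where $0/0=0$. We need two lemmas.

**Lemma 3.** *The function $\hat g_r$ is non-negative and non-increasing in $h$. It is non-decreasing and concave in $b$, and $\frac89\hat g_r\le g_r\le\hat g_r$.*

*Proof.* By Lemma 1 and concavity of $T_{jh}^{-1/2}$, each $Y_j$ is convex and non-increasing in $b$, and non-decreasing in $h$. The function $Y^2/(Y+t)$ is jointly convex, non-decreasing in $Y$, and non-increasing in $t$. This gives monotonicity and concavity. For $a=Y(1-Y)\le1/4$,
$$1-\frac Y{1+t}=\Big(1-\frac{Y^2}{Y+t}\Big)\Big(1-\frac{ta}{(1+t)(t+a)}\Big).$$
The last fraction is at most $t/((1+t)(1+4t))\le1/9$. □

**Lemma 4.** *Let random variables satisfy $1\le\sigma_0\le\sigma_l$ and $\mathbb E[\sigma_l^2]\le\kappa^{-2}$ for $1\le l\le m$. For fixed $b\ge0$, put $b'_l=\sigma_0b_l/\sigma_l$. Then*
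$$\mathbb E[\hat g_r(h,b')/\sigma_0]\ge\kappa\,\hat g_r(h,b).$$

*Proof.* Call a non-negative non-decreasing function $\phi$ *robust* if $\mathbb E[\phi(b')/\sigma_0]\ge\kappa\phi(b)$. By Jensen's inequality, non-negative constants and coordinates are robust. Non-negative mixtures preserve robustness.

So does composition with a non-negative, non-decreasing, concave $H$ on $[0,\infty)$. Indeed, $b'\le b$ gives $H(\phi(b'))\ge H(\phi(b))\phi(b')/\phi(b)$ if $\phi(b)>0$. If $\phi(b)=0$, then $H(\phi(b'))$ is constant.

We next show that, for any probability vector $a$, the function
$$M(b)=\Big(\sum_la_l(1+b_l)^{-2}\Big)^{-1/2}-1$$
is robust. By continuity, assume $b>0$. Put $u_l=b_l^{-2}$ and $\varphi(u)=(1+u^{-1/2})^{-2}$. Then
$$M(b)^{-2}=Q(u):=\varphi^{-1}\Big(\sum_la_l\varphi(u_l)\Big).$$
We have $\varphi'=(1+\sqrt u)^{-3}$, $\varphi''<0$, and $R:=\varphi'^2/|\varphi''|=\frac23(\sqrt\varphi-\varphi)$. Since $R$ is concave as a function of $\varphi$, we get $\sum_la_lR(u_l)\le R(Q)$. Differentiating twice in any direction $v$ gives
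$$\varphi'(Q)\,Q''=\frac{\big(\sum_la_l\varphi'(u_l)v_l\big)^2}{R(Q)}-\sum_la_l|\varphi''(u_l)|v_l^2\le0,$$
by the Cauchy-Schwarz inequality. Thus $Q$ is concave, and so is its perspective $(t,u)\mapsto tQ(u/t)$.

Let $\bar t=\mathbb E[\sigma_0^2]\le\kappa^{-2}$. Jensen's inequality and monotonicity of $Q$ yield
$$\mathbb E\big[\sigma_0^2M(b')^{-2}\big]\le\bar t\,Q\big(u/(\kappa^2\bar t)\big)=\bar t\,M\big(\kappa\sqrt{\bar t}\,b\big)^{-2}\le\big(\kappa M(b)\big)^{-2}.$$
The last step uses concavity of $M$ and $M(0)=0$. Applying Jensen's inequality to $z^{-1/2}$ shows that $M$ is robust.

Now let $j\le h$ and fix $\xi$. Let $\nu_0\le\nu_1$ be the values of $T_{jm}^{-1/2}$ and $T_{jh}^{-1/2}$ at $b=0$. For weights $a$ proportional to $\xi_j,\dots,\xi_h$,
$$T_{jh}^{-1/2}-\nu_0=(\nu_1-\nu_0)+\nu_1M(b),$$
which is robust. Compose with $H(z)=\psi(\nu_0)-\psi(\nu_0+z)$ and average over $\xi$. This shows that $1-Y_j$ is robust. For $j>h$ it is constant, hence also robust.

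Finally, let $Y_j'\ge Y_j$ be the value at $b'$. Then
$$1-\frac{Y_j'^2}{Y_j'+b_j'}=(1-Y_j')+\frac{Y_j'b_j'}{Y_j'+b_j'}\ge(1-Y_j')+\frac{Y_j}{Y_j+b_j}\,b_j',$$
with equality when $b'=b$. The right side is a non-negative combination of robust functions evaluated at $b'$. Summing over $j$ proves the lemma. □

*Relaxation.* Split each cache into $\min\{c_v,|\mathcal C|\}$ unit slots. A *source* $o$ of type $r$ is a slot at one of $p_1^r,\dots,p_{m_r}^r$, or the symbol $0$, which stands for the server. Let $h_{ro}$ be its distance along the path.

We use non-negative variables $y_{oi}$, $\alpha_{ro}$, and $\beta_{ro}=(\beta_{roe})_e$, where $e$ ranges over the queue edges of $r$. Fix $y_{0i}=1$, and require $\sum_iy_{oi}\le1$ for every slot. We maximize
$$\Lambda=\sum_{r,o}\alpha_{ro}\,\hat g_r(h_{ro},\beta_{ro}/\alpha_{ro})$$
subject to
$$\alpha_{ro}\le y_{oi^r},\qquad\sum_o\alpha_{ro}\le1,\qquad\beta_{roe}\le\alpha_{ro}B_e,$$
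$$\sum_{r:\,i^r=i}\beta_{roe}\le y_{oi}B_e,\qquad\sum_{r,o}\beta_{roe}\le B_e .$$
Terms with $\alpha_{ro}=0$ are zero. The objective is a sum of perspectives, so it is concave.

To embed $(x^*,\mu^*)$, place its items in slots. For the source serving $r$, set $\alpha_{ro}=1$ and let $\beta_{ro}$ be the optimal rates of $r$ minus one. By Lemma 3, the maximum of $\Lambda$ is at least $F^*$.

The ellipsoid method maximizes a concave function with a value oracle and a known bound over a rational polytope, to additive error $\eta$, in time polynomial in the encoding length and $\log(1/\eta)$ [22]. To choose $\eta$, suppose $F^*>0$. By Lemma 1, each queue's cost is constant or strictly decreasing in each rate. Also, $\mu^{\rm eq}$ exceeds $\epsilon$ wherever $\mu^*$ does. Hence $F(x^*,\mu^{\rm eq})>0$. This number is rational with polynomially many bits, so $F^*\ge2^{-\mathrm{poly}}$. We can therefore find a solution with $\Lambda\ge0.99F^*$ in polynomial time.

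*Rounding.* Independently, each slot $o$ draws at most one item, choosing $i$ with probability $y_{oi}$. This defines $x\in\mathcal D$. Put $I_{ro}=1/y_{oi^r}$ if $o$ draws $i^r$, and $I_{ro}=0$ otherwise. Put $I_{r0}=1$. Define
$$A_r=\sum_oI_{ro}\alpha_{ro},\qquad A_e=\frac1{B_e}\sum_{r,o}I_{ro}\beta_{roe},\qquad b_e^r=\frac{\sum_oI_{ro}\beta_{roe}}{\max\{1,A_e\}},$$
with $A_e=0$ if $B_e=0$. The rates $\mu_e^r=1+b_e^r$ are always feasible.

By the constraints, each $A_r$ and each $A_e$ is a sum over sources of independent $[0,1]$-valued terms, with total mean at most one. For convex non-decreasing $f$, any such sum $S$ satisfies $\mathbb E[f(S)]\le\mathbb E[f(P)]$, where $P$ is Poisson with mean one. To see this, replace each term by a Bernoulli variable, and then by a Poisson variable, of the same mean.

Fix $r$. Put $\sigma_0=\max\{1,A_r\}$ and $\sigma_l=\max\{\sigma_0,A_e\}$, where $e$ carries queue $l$. Then
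$$\sigma_l^2\le4+(A_r^2-4)_++(A_e^2-4)_+ .$$
Conditioning on $I_{ro}>0$ fixes one term of each sum at a value at most one, and leaves the others unchanged. Hence
$$\mathbb E[\sigma_l^2\mid I_{ro}>0]\le4+2\,\mathbb E\big[((1+P)^2-4)_+\big]=6+6/\mathrm e=:\kappa^{-2}.$$

Let $b_{ro}=\beta_{ro}/\alpha_{ro}$, and define $b'_{ro}$ as in Lemma 4. Coordinatewise, $b^r\ge\sum_o(I_{ro}\alpha_{ro}/\sigma_0)\,b'_{ro}$, and the coefficients sum to at most one. Moreover, $h_r(x)\le h_{ro}$ whenever $I_{ro}>0$. Lemma 3 gives
$$\hat g_r(h_r(x),b^r)\ge\sum_oI_{ro}\,\alpha_{ro}\,\hat g_r(h_{ro},b'_{ro})/\sigma_0 .$$
Take expectations, and apply Lemma 4 to each term conditionally on $I_{ro}>0$. Summing over types,
$$\mathbb E[F(x,\mu)]\ge\tfrac89\kappa\Lambda\ge0.31\cdot0.99\,F^*\ge\tfrac3{10}F^*.\qquad\square$$

### E. Proof of Theorem 5

We reduce from Label Cover. An instance is a biregular bipartite graph on $(U,W)$ with a map $P_{uw}:\mathbb Z_q\to[q']$ for each edge. Labels $a_u,b_w$ satisfy an edge if $P_{uw}(a_u)=b_w$. For every $\zeta>0$, there are constants $q,q'$ for which the following cases are NP-hard to distinguish [17], [23]. In a YES instance, some labeling satisfies all edges. In a NO instance, none satisfies more than a $\zeta$ fraction.

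Fix integers $d\ge2$ and $1/\eta\ge10$. Let $\Omega$ consist of all $\omega=(w,u_1,\dots,u_d,\chi)$, where the $u_k$ are neighbors of $w$, repetitions allowed, and $\chi:[q']\to[d]$. Give $\Omega$ the uniform distribution, and define
$$S_{ua}=\{\omega:\ u_k=u\text{ and }\chi(P_{uw}(a))=k\text{ for some }k\}.$$
The set $\Omega$ has polynomial size. By biregularity, $\mathbf P(S_{ua})=1/|U|$. For a labeling satisfying all edges, the sets $S_{ua_u}$ partition $\Omega$, since $\omega$ belongs exactly to the one with $u=u_{\chi(b_w)}$.

Given lists $A_u\subseteq\mathbb Z_q$, call $\omega$ *good* if the $d$ sets $P_{u_kw}(A_{u_k})$ are pairwise disjoint. This does not depend on $\chi$.

**Lemma 5.** *Let $\zeta$ be small enough in terms of $d$ and $\eta$. In a NO instance, lists of average size at most $1/\eta$ satisfy $\mathbf P(\text{good})\ge1-\eta$.*

*Proof.* Put $\ell=2d/\eta^2$. By Markov's inequality, some $A_{u_k}$ has size above $\ell$ with probability at most $\eta/2$.

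Label each $u$ by a uniform element of its list. Label each $w$ by the projection of a fresh uniform element of a uniform neighbor's list. Use arbitrary labels where a list is empty. This satisfies at most a $\zeta$ fraction of edges in expectation. Hence two given positions have lists of size at most $\ell$ with intersecting projections with probability at most $\ell^2\zeta$. Take $\zeta=\eta/(2d^2\ell^2)$ and apply a union bound. □

In both reductions, $\epsilon$ and all arrival rates equal one. Nodes have no cache unless stated otherwise, and reverse edges are added to make the graph symmetric.

*1) Proof of (a):* The catalog is $\mathbb Z_q$, and each pair $(u,a)$ is a node with a unit cache. Each pair $(\omega,i)$ is a type requesting item $i$. Its path visits the nodes $(u,a-i)$ for which $\omega\in S_{ua}$, and then a server. Private nodes separate consecutive caches, so every queue has its own edge, which we give capacity $s$. The queue next to the server costs $n$, and all others cost zero. A type gains $1$ if it hits a cache, and at most $1-1/s$ otherwise.

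In a YES instance, let node $(u,a)$ store item $a_u-a$. Every type hits, so $F^*=|\mathcal R|$.

In a NO instance, fix a placement. For item $i$, let $A_u=\{a:(u,a-i)\text{ stores }i\}$, and let $\ell_i$ be the average size of these lists. The cache capacities give $\sum_i\ell_i\le q$.

Given a good tuple $(w,u_1,\dots,u_d)$, type $(\omega,i)$ misses with probability at least $(1-1/d)^{\sum_k|A_{u_k}|}$ over $\chi$. By Lemma 5 and Jensen's inequality, the miss fraction of item $i$ is at least $(1-1/d)^{d\ell_i}-\eta$. This also holds if $\ell_i>1/\eta$, as the bound is then negative. Averaging over $i$ and using convexity,
$$F^*\le|\mathcal R|\Big(1-\frac{(1-1/d)^d-\eta}{s}\Big).$$
Taking $d$ and $1/\eta$ large proves (a).

*2) Proof of (b):* Each $u\in U$ is now a node with a unit cache, and each pair $(u,a)$ is a type requesting item $a$. Set
$$D=|\Omega|/|U|,\qquad M=q|U|/\eta,\qquad N=M^2/\eta,\qquad\Theta=ND/M^2=D/\eta .$$
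Create vertex-disjoint chains, one for each $\omega$, with $N$ edges of capacity $(1+\eta)M=M+|\mathcal R|$. The request path of type $(u,a)$ traverses, in order:

- a private edge of capacity one;
- the $D$ chains with $\omega\in S_{ua}$, each in a fixed direction;
- node $u$;
- a private tail of $1+q^2\Theta/\eta^2$ edges of capacity one, ending at a server.

The pieces up to $u$ are joined by $D+1$ private two-edge connectors of capacity $M$. Queue 1 costs $\max\{n-1,0\}$, and all others cost zero.

Here $\gamma(z)=1-\mathrm e^{-z}$ and $\rho_1=1$. By (1), a type costs $1-J$, where $J=\mathbb E[\mathrm e^{-|X|}]$. We have
$$\Big(\pi\big(1+\textstyle\sum_{l\le h}\rho_l^2\big)\Big)^{-1/2}\le J\le\mathbb E\big[(\pi T_{1h})^{-1/2}\big].\tag{6}$$
The lower bound follows from $1+z\le\mathrm e^z$ and the Fourier identity
$$J=\frac1\pi\int_{\mathbb R}(1+t^2)^{-1}\prod_{l\le h}(1+\rho_l^2t^2)^{-1}dt .$$
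The upper bound holds because the density of $\sqrt{2T}Z$, given $T$, is at most $(4\pi T)^{-1/2}$.

Let $J^*=(\pi\Theta)^{-1/2}$. A sum $\Gamma_k$ of $k\ge2$ independent unit exponentials satisfies $\mathbb E[\Gamma_k^{-1/2}]\le(\mathbb E[\Gamma_k^{-1}])^{1/2}=(k-1)^{-1/2}$. Because of its tail, a type that misses has $J\le\eta J^*/q$ by (6). This applies in particular to every type at the baseline.

In a YES instance, store $a_u$ at $u$. Each chain carries exactly one type that hits, and we give it rate $M$ there and on its connectors. For this type, $1+\sum_{l\le h}\rho_l^2\le\Theta+6D=(1+6\eta)\Theta$. Thus (6) gives
$$F^*\ge(1-4\eta)\,|U|J^*.\tag{7}$$

In a NO instance, take an optimal solution. By monotonicity, we may assume each $u$ stores some item $a_u$. Write $S_u=S_{ua_u}$. For $\omega\in S_u$, let $(1+\eta)M\theta_u(\omega)$ be the average rate of type $(u,a_u)$ along chain $\omega$. Then $\sum_{u:\,\omega\in S_u}\theta_u(\omega)\le1$. Define
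$$\nu_u=\mathbb E[\theta_u^{-2}\mid S_u]^{-1/2}\le1 .$$

In the upper bound of (6), keep only the chain edges. The resulting bound is concave in the rates and symmetric within each chain, so averaging the rates within chains cannot decrease it. After averaging, $T$ is a weighted sum of copies of $\Gamma_N$, with total weight $D/((1+\eta)M\nu_u)^2$. Convexity of $z^{-1/2}$ gives, for type $(u,a_u)$,
$$J\le\frac{(1+\eta)M\nu_u}{\sqrt{\pi(N-1)D}}\le(1+\eta)^2J^*\nu_u .\tag{8}$$

Apply Lemma 5 to the lists $\{a_u\}$. Let $K(\omega)$ count the sets $S_u$ containing $\omega$ if $\omega$ is good, and let it be zero otherwise. Given a good tuple, $K$ has law $\mathrm{Bin}(d,1/d)$. Given also $\omega\in S_u$, it has law $1+\mathrm{Bin}(d-1,1/d)$. The third moment of the former and the second moment of the latter both equal
$$\tau_d=1+3(1-1/d)+(1-1/d)(1-2/d).$$

Let $g_u=\mathbf P(\text{good}\mid S_u)$. The average of $g_u$ over $U$ is $\mathbb E[K]=\mathbf P(\text{good})\ge1-\eta$. Hölder's inequality gives
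$$\mathbb E[K^3\theta_u\mid S_u]\ge\nu_u\,\mathbb E[K^2\mid S_u]^{3/2}=\nu_u(g_u\tau_d)^{3/2}.$$
The average of the left side over $U$ is at most $\mathbb E[K^3]\le\tau_d$. Since $\nu_u\le\nu_ug_u^{3/2}+\frac32(1-g_u)$, the average of $\nu_u$ is at most $\tau_d^{-1/2}+2\eta$. Summing (8) and adding the types that miss,
$$F^*\le\big[(1+\eta)^2(\tau_d^{-1/2}+2\eta)+\eta\big]\,|U|J^*.$$
As $d$ and $1/\eta$ grow, $\tau_d\to5$, and the ratio of this bound to (7) tends to $1/\sqrt5$. □

## References

[1] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[2] S. Ioannidis and E. Yeh, "Adaptive caching networks with optimality guarantees," in *ACM SIGMETRICS*, 2016.

[3] M. Mahdian, A. Moharrer, S. Ioannidis, and E. Yeh, "Kelly cache networks," in *IEEE INFOCOM*, 2019.

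[4] Y. Li and S. Ioannidis, "Universally stable cache networks," in *IEEE INFOCOM*, 2020.

[5] Y. Li and S. Ioannidis, "Cache networks of counting queues," *IEEE/ACM Trans. Netw.*, vol. 29, 2021.

[6] K. Kamran, A. Moharrer, S. Ioannidis, and E. Yeh, "Rate allocation and content placement in cache networks," arXiv:2101.03441, 2021.

[7] Y. Li, Y. Zhang, S. Ioannidis, and J. Crowcroft, "Jointly optimal routing and caching with bounded link capacities," arXiv:2302.02508, 2023.

[8] S. Reuveni, I. Eliazar, and U. Yechiali, "Asymmetric inclusion process," *Phys. Rev. E*, vol. 84, 2011.

[9] S. Reuveni, O. Hirschberg, I. Eliazar, and U. Yechiali, "Occupation probabilities and fluctuations in the asymmetric simple inclusion process," *Phys. Rev. E*, vol. 89, 042109, 2014.

[10] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, 2011.

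[11] A. A. Bian, B. Mirzasoleiman, J. M. Buhmann, and A. Krause, "Guaranteed non-convex optimization: Submodular maximization over continuous domains," in *AISTATS*, 2017.

[12] H. Hassani, M. Soltanolkotabi, and A. Karbasi, "Gradient methods for submodular maximization," in *NeurIPS*, 2017.

[13] K. K. Thekumparampil, A. Thangaraj, and R. Vaze, "Sub-modularity of waterfilling with applications to online basestation allocation," arXiv:1402.4892, 2014.

[14] C. Chekuri, J. Vondrák, and R. Zenklusen, "Submodular function maximization via the multilinear relaxation and contention resolution schemes," *SIAM J. Comput.*, vol. 43, 2014.

[15] M. Tawarmalani and N. V. Sahinidis, "Semidefinite relaxations of fractional programs via novel convexification techniques," *J. Global Optim.*, vol. 20, 2001.

[16] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.

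[17] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[18] S. Khot, R. J. Lipton, E. Markakis, and A. Mehta, "Inapproximability results for combinatorial auctions with submodular utility functions," *Algorithmica*, vol. 52, 2008.

[19] S. Barman, O. Fawzi, and P. Fermé, "Tight approximation guarantees for concave coverage problems," in *STACS*, 2021.

[20] D. Paccagnan and M. Gairing, "In congestion games, taxes achieve optimal approximation," in *ACM EC*, 2021.

[21] Z. Galil and N. Megiddo, "A fast selection algorithm and the problem of optimum distribution of effort," *J. ACM*, vol. 26, 1979.

[22] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[23] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.
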